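# Exact Steepest Descent in Constant Average Time per Move for Random NK-Landscapes and Random MAX-kSAT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whitley and Chen obtained $O(1)$ average time per move for steepest descent by modifying the search twice: a Tabu mechanism forbids some moves, and the best move is only approximated. We remove both modifications for random NK-Landscapes and NKq-Landscapes with fixed $K$ and $q$, and for random MAX-kSAT with fixed $k$ and $O(N)$ clauses. From any starting point, exact steepest descent reaches a local optimum in $O(N)$ expected time, including all preprocessing. Iterated local search that applies $t$ random perturbations of fixed length, always continuing from the new local optimum, takes $O(N+t)$ expected time. The expectation is over the instance and the perturbations. The machine is a word RAM on which real scores can be computed and truncated in constant time. For the same instances we also prove that the expected update cost of the most expensive improving path is $O(N)$, so the Tabu mechanism is unnecessary under every pivot rule.

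**Categories and Subject Descriptors**

I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search

**General Terms**

Theory, Algorithms

**Keywords**

Steepest Descent, NK-Landscapes, MAX-kSAT, Average Case Analysis, Priority Queues

## 1. INTRODUCTION

A bit flip in a $k$-bounded pseudo-Boolean function changes only the scores of the variables that share a subfunction with the flipped bit. Whitley and Chen [15] used this to prove that a modified steepest descent costs $O(1)$ time per move on average. Their theorem needs two modifications. Variables that occur in many subfunctions are made Tabu, so that they cannot flip too often. When many improving moves are waiting, the best one is approximated by sampling. Their experiments suggested that neither modification matters on random NK-Landscapes.

In this paper we prove the $O(1)$ bound for the unmodified search. We assume that $k$ is fixed and that there are $O(N)$ subfunctions, whose variables are chosen at random or have bounded occurrence. The lookup tables either hold bounded integers or are independent with bounded densities. Section 2 states these assumptions exactly. Under them, an entire run of exact steepest descent takes $O(N)$ expected time from any start (Theorem 2). This is the order of the one-time cost of initializing the scores. From a random start on an NK-Landscape the run has $\Theta(N)$ expected moves.

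Later work on constant time moves keeps some restriction. Whitley, Howe and Hains [16] use an approximate best move for MAX-kSAT. Chicano, Whitley and Sutton [1] find improving moves in a Hamming ball of fixed radius in constant time, provided that each variable occurs in a bounded number of subfunctions. That assumption fails for random neighborhoods and random formulas, where the largest number of occurrences grows with $N$. We consider only single bit flips. With bounded occurrence and bounded integer tables together, the buckets of [15] already give exact moves; our contribution is to the other cases.

Two things must be proved. The first is that expensive variables do not flip too often (Theorem 1). For real valued tables this includes a linear bound on the expected length of the longest improving path. The closest results are the polynomial smoothed bounds for Max-Cut of Elsässer and Tscheuschner [2] for logarithmic degree and of Schwartzman [12] for low arboricity. Nowak and Krug [10] obtain walk lengths for NK-Landscapes exactly for disjoint blocks and by simulation for other neighborhoods. Our proof uses a potential whose weights decay with distance, an idea from the study of majority dynamics [4, 8, 13]. Percolation arguments for descent with continuous random weights appear in Nanda, Newman and Stein [9].

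The second is that the exact best move can be selected in constant average time when scores are real numbers. A heap costs $O(\log N)$ per operation, and the integer priority queue given by Thorup [14] and Han and Thorup [6] costs $O(\sqrt{\log\log N})$. We use a version of Thorup's reduction from priority queues to sorting. We then show that steepest descent produces batches that can be sorted in linear expected total time, because its flips spread through connected sets of variables.

## 2. SCORES AND SPARSE LANDSCAPES

We minimize

$$f(x)=\sum_{j=1}^{M} f_j(x),\qquad x\in\{0,1\}^N .$$

Subfunction $f_j$ is a table with values in $[0,1]$ over a set $e_j$ of at most $k$ variables. Two variables are *adjacent* if they share a subfunction. Paths, distances and components refer to this adjacency. Let $d(v)$ be the number of subfunctions containing $v$, and let $d(S)=\sum_{v\in S}d(v)$. Variables with $d(v)=0$ are ignored.

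The *score* of $v$ is $f(x)-f(x\oplus v)$, where $x\oplus v$ is $x$ with $v$ flipped. This is $2S_v(x)$ in the Walsh notation of [15]. Steepest descent flips a variable of largest score as long as that score is positive, with ties broken arbitrarily. The score depends only on the *state* $\sigma$ of $v$, meaning the values of $v$ and its adjacent variables. We call $g(v,\sigma)$ a *possible score* of $v$. There are at most $2^{kd(v)}$ states, and $|g(v,\sigma)|\le d(v)$.

Let $\Gamma=\{(v,j):v\in e_j\}$. A random landscape is **sparse** if, for a constant $c\ge1$, we have $M\le cN$ and there is a nonnegative matrix $\pi$ with row and column sums at most $c$ such that

$$\Pr[F\subseteq\Gamma]\le\pi(F):=\prod_{(v,j)\in F}\pi_{vj}\qquad\text{for every set }F\text{ of pairs.}$$

There are three standard examples.

- For an NK-Landscape with random neighbors, take $\pi_{jj}=1$ and $\pi_{vj}=K/(N-1)$ otherwise.
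- For random MAX-kSAT with $O(N)$ clauses, take $\pi_{vj}=k/N$.
- For any fixed structure with bounded occurrence, such as adjacent NK-Landscapes, take the incidence matrix.

We allow two kinds of tables.

- **Discrete tables.** All values are multiples of $1/q$ for a constant $q$, and are otherwise arbitrary. After scaling, this covers MAX-kSAT and NKq-Landscapes.
- **Continuous tables.** Given $\Gamma$, the tables are independent, and the values in each table have a joint density at most a constant $\phi$. Standard NK-Landscapes have $\phi=1$.

A nonzero integer combination of the values in one continuous table lies in a given interval of length $\delta$ with probability at most $\phi\delta$.

From now on the landscape is sparse and its tables are discrete or continuous. Hidden constants depend only on $k$, $c$, $q$ or $\phi$, and the perturbation length $\ell$ of Section 4. Logarithms are binary and $N$ is large.

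**Lemma 1.**

(a) For each $\theta\ge0$ there is a constant $C_\theta\ge2$ such that, for all $v$ and $s$,

$$\mathbb E\sum_{S\ni v\text{ connected},\ |S|=s}e^{\theta d(S)}\le C_\theta^{\,s}.$$

(b) The expected number of sets with at most $s$ variables and at most $s/\log N$ components is $2^{O(s)}$.

**Proof:** View $\Gamma$ as a bipartite graph. A connected set $S$ of size $s$ is the set of variables of a tree $F\subseteq\Gamma$ with at most $2s$ edges. For a fixed tree $F$, write $e^{\theta d(S)}$ as the product of $1+(e^\theta-1)\mathbf 1[a\in\Gamma]$ over all pairs $a$ whose variable is in $S$. Expanding the factors outside $F$ gives

$$\mathbb E\big[\mathbf 1[F\subseteq\Gamma]\,e^{\theta d(S)}\big]\le\pi(F)\,e^{2\theta s}\exp(e^\theta cs).$$

There are $2^{O(s)}$ shapes of rooted trees with at most $2s$ edges. For each shape rooted at $v$, summing $\pi(F)$ over its labelings, one leaf at a time, gives at most $c^{2s}$. This proves (a).

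For (b), count forests in the same way. The roots can be labeled in at most $N^{s/\log N}=2^s$ ways. □

Call $v$ *$\varepsilon$-flat* if it has a possible score in $(0,\varepsilon)$. For each variable $v$, fix one subfunction $j(v)$ containing it, chosen from $\Gamma$ alone.

**Lemma 2.**

(a) There is a function $\psi$, with $\psi(\varepsilon)\to0$ as $\varepsilon\to0$, such that for every set $S$ and all small $\varepsilon$,

$$\Pr[\text{all of }S\text{ is }\varepsilon\text{-flat}\mid\Gamma]\le2^{kd(S)}\psi(\varepsilon)^{|S|}.$$

(b) For continuous tables and $(v,\sigma)\ne(u,\tau)$, we have $\Pr[\,|g(v,\sigma)-g(u,\tau)|\le\delta\mid\Gamma\,]\le2\phi\delta$.

**Proof:** (a) With discrete tables no variable is flat once $\varepsilon\le1/q$. For continuous tables, draw an arc from each $v\in S$ to the other members of $S\cap e_{j(v)}$. Outdegrees are below $k$, so there is an independent set $S'$ with $|S'|\ge|S|/2k$. Condition on all tables except the $j(v)$ with $v\in S'$. The events that the members of $S'$ are flat are then independent, with probabilities at most $2^{kd(v)}\phi\varepsilon$. Take $\psi(\varepsilon)=(\phi\varepsilon)^{1/2k}$.

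(b) Each table containing $v$ contributes to $g(v,\sigma)$ the difference along one directed edge of its cube, in direction $v$. If $u\ne v$, this term is not cancelled by $g(u,\tau)$. If $u=v$, it is not cancelled in a table on which $\sigma$ and $\tau$ differ. In both cases the difference contains a nonzero integer combination of the values in one table. □

## 3. STEEPEST DESCENT WITHOUT TABU

This section applies to every pivot rule. A *run* is a finite sequence of flips from any starting point. Each flip is either improving or is designated a *kick*; kicks will model perturbations. For a given run, let

- $\nu(v)$ be the number of flips of $v$;
- $r(v)$ be the number of kicks of $v$, and $r_j=\sum_{v\in e_j}r(v)$;
- $G(v)$ be the total improvement made by the flips of $v$ other than kicks.

When $u$ flips, we adjust the score of each $v\in e_j$ for each $j$ containing $u$, in constant time per adjustment. Including initialization, the score of $v$ is touched

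$$w(v)=1+\sum_{j:\,v\in e_j}\ \sum_{u\in e_j}\nu(u)$$

times. The total update cost is $O(N+W)$, where $W=\sum_v w(v)$.

### 3.1 Where the Improvement Is Collected

Without kicks, $\sum_vG(v)\le M$. The next lemma bounds a slightly higher moment, which shows that the improvement cannot concentrate on a few variables.

**Lemma 3.** There are a constant $0<\kappa\le1/8$ and a random variable $Y_0$, depending only on the instance, such that $\mathbb EY_0=O(N)$ and every run satisfies

$$\sum_vG(v)^{1+2\kappa}\le Y_0+5\sum_j(1+r_j)^2 .$$

**Proof:** Let $C=C_{k+2}$. Choose $D\ge1$ and $\varepsilon\le1$ with $e^{-D}+\psi(\varepsilon)\le1/(4C)$. Put $\eta=\varepsilon/(2D)$, and choose $\alpha\ge2$ such that $\beta=(1+\eta)^\alpha\ge4C$.

Call $v$ *firm* if $d(v)\le D$ and $v$ is not $\varepsilon$-flat. Let $\rho(u,v)$ be the least number of firm variables on a path from $u$ to $v$, counting both ends, or $\infty$ if there is no path. Put $\rho(u,j)=\min_{v\in e_j}\rho(u,v)$ and

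$$Z(u)=\sum_vd(v)\beta^{-\rho(u,v)}.$$

We first show that $\mathbb EZ(u)^2\le1$. The union of two optimal paths from $u$ is a connected set, so

$$Z(u)^2\le\sum_{S\ni u\text{ connected}}d(S)^2\,\beta^{-\mathrm{firm}(S)},$$

where $\mathrm{firm}(S)$ counts the firm members of $S$. Each member is firm, has $d(v)>D$, or is flat. Sum over the partitions of $S$ into three such parts, using $\mathbf 1[d(v)>D]\le e^{d(v)-D}$ and Lemma 2(a). This gives

$$\mathbb E[\beta^{-\mathrm{firm}(S)}\mid\Gamma]\le e^{kd(S)}\big(\beta^{-1}+e^{-D}+\psi(\varepsilon)\big)^{|S|}\le e^{kd(S)}(2C)^{-|S|}.$$

Since $d(S)^2\le e^{2d(S)}$, Lemma 1(a) yields $\mathbb EZ(u)^2\le\sum_{s\ge1}2^{-s}=1$.

Now fix a run. Define

$$h(u)=(1+G(u))^{1/(2\alpha)},\qquad \lambda_j=\max\Big\{1,\ \max_uh(u)(1+\eta)^{-\rho(u,j)}\Big\},\qquad \Phi=\sum_j\lambda_jf_j .$$

Let $\lambda(v)$ be the least $\lambda_j$ among the subfunctions containing $v$. Then $\lambda(v)\ge h(v)/2$.

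Consider an improving flip of $v$ with score $g$. If $v$ is not firm, all subfunctions containing $v$ have the same weight, so $\Phi$ falls by $\lambda(v)g$. If $v$ is firm, these weights lie between $\lambda(v)$ and $(1+\eta)\lambda(v)$, and $g\ge\varepsilon$. Then $\Phi$ falls by at least $\lambda(v)(g-\eta D)\ge\lambda(v)g/2$.

The kicks raise $\Phi$ by at most $\sum_j\lambda_jr_j$ in total, and $0\le\Phi\le\sum_j\lambda_j$. Therefore

$$\sum_vh(v)G(v)\le4\sum_j\lambda_j(1+r_j)\le2\sum_j\lambda_j^2+2\sum_j(1+r_j)^2 .$$

We have $\lambda_j^2\le\lambda_j^\alpha\le1+\sum_uh(u)^\alpha\beta^{-\rho(u,j)}$. Hence

$$2\sum_j\lambda_j^2\le2M+2\sum_uZ(u)\sqrt{1+G(u)}\le2M+N+\sum_uZ(u)^2+\sum_uG(u).$$

Finally, $\sum_uG(u)\le\sum_j(1+r_j)$. The lemma follows with $\kappa=1/(4\alpha)$ and $Y_0=N+\sum_uZ(u)^2$. □

### 3.2 The Cost of the Updates

**Theorem 1.** Consider a sparse landscape with discrete or continuous tables. There is a random variable $Y$, depending only on the instance, such that $\mathbb EY=O(N)$ and every run satisfies

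$$\sum_vw(v)^{1+\kappa}\le Y+O\Big(\sum_jr_j^2\Big).$$

**Proof:** We use a second threshold $\varepsilon'\le1$, chosen at the end. In this proof "flat" means $\varepsilon'$-flat.

Let $Q(v)$ consist of $v$ and all variables reachable from $v$ by a path whose vertices after $v$ are flat. Let $Q^+(v)$ consist of $Q(v)$ and its adjacent variables. Then $z\in Q^+(v)$ exactly when some path from $v$ to $z$ has only flat internal vertices, so this relation is symmetric. Put

$$a(v)=k\,8^{d(Q(v))},\qquad y(z)=1+G(z)+r(z).$$

Note that $|Q(v)|\le d(Q(v))$ and $|Q^+(v)|\le k\,d(Q(v))\le a(v)$.

If $z$ is not flat, then $\nu(z)\le y(z)/\varepsilon'$. Now let $H$ be a component of the set of flat variables, and let $\partial H$ be the variables outside $H$ and adjacent to it. Cut the run at the flips in $\partial H$ and the kicks in $H$. Between two cuts, each flip in $H$ lowers one fixed function of the bits in $H$, so no assignment to $H$ repeats. Thus for $u\in H$,

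$$\nu(u)\le2^{|H|}\Big(1+\sum_{z\in\partial H}\nu(z)+\sum_{z\in H}r(z)\Big).$$

If $u$ is equal or adjacent to $v$, then $H\subseteq Q(v)$ and $\partial H\subseteq Q^+(v)$. No member of $\partial H$ is flat. It follows that $w(v)=O\big(a(v)\max_{z\in Q^+(v)}y(z)\big)$, and so

$$w(v)^{1+\kappa}=O\Big(\sum_{z\in Q^+(v)}a(v)^2y(z)^{1+\kappa}\Big).$$

Let $p=5+3/\kappa$. By considering separately whether $y(z)^\kappa\ge a(v)^2a(z)$, we get

$$a(v)^2y(z)^{1+\kappa}\le\frac{y(z)^{1+2\kappa}}{a(z)}+a(v)^p+a(z)^p .$$

Sum over all pairs, using symmetry and $|Q^+(z)|\le a(z)$:

$$\sum_vw(v)^{1+\kappa}=O\Big(\sum_zy(z)^{1+2\kappa}+\sum_va(v)^{p+1}\Big).$$

The first sum is $O(Y_0+N+\sum_jr_j^2)$, by Lemma 3 and $\sum_zr(z)^2\le\sum_jr_j^2$.

The second sum depends only on the instance. The set $Q(v)$ is connected, and all its members other than $v$ are flat. With $\theta=3(p+1)+k$, Lemmas 1(a) and 2(a) give

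$$\mathbb E\,a(v)^{p+1}\le k^{p+1}\sum_{s\ge1}C_\theta^{\,s}\,\psi(\varepsilon')^{s-1}.$$

The constant $\theta$ does not depend on $\varepsilon'$. We may therefore choose $\varepsilon'$ with $\psi(\varepsilon')\le1/(2C_\theta)$, and the series is $O(1)$. □

**Corollary 1:** The maximum over all improving paths of the length plus the update cost has expectation $O(N)$.

For continuous tables, Theorem 1 used only their independence and a density bound for each difference $f_j(x)-f_j(x\oplus v)$ with $v\in e_j$. Corollary 1 therefore also holds for Max-Cut on graphs of bounded degree, with independent edge weights in $[-1,1]$ of bounded density.

## 4. SELECTING THE BEST MOVE

We work on a word RAM with multiplication and words of $\Theta(\log N)$ bits. Real arithmetic is used only to compute and compare scores, and a score can be truncated to $O(\log N)$ bits in constant time. We use two published results.

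- A set of $\log^{O(1)}N$ words can be maintained under insertion, deletion, rank and select in $O(1)$ time per operation (Pătraşcu and Thorup [11]). We call this a *small set*.
- Any $s$ words can be sorted deterministically in $O(s\log\log s)$ time (Han [5]).

We treat a single descent and iterated local search together. At a local optimum, a *perturbation* kicks $\ell$ independent, uniformly random variables, where $\ell\ge1$ is a constant. The descent then resumes.

The search is divided into *epochs* of $\lfloor N/\ell\rfloor$ perturbations; the last epoch may have fewer, or none. All data structures are rebuilt for each epoch. Within one epoch $\mathbb Er_j^2\le k+k^2$. Whatever the starting point of the epoch, Theorem 1 gives

$$\mathbb EU=O(N),\qquad\text{where }U=N+\sum_vw(v)^{1+\kappa}\ge N+W.\tag{1}$$

Sections 4.1–4.3 concern one epoch with continuous tables.

### 4.1 One-time Costs

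The *key* of a possible score is its truncation to $3\lceil\log N\rceil$ binary places. Let $L=\sum_v2^{kd(v)}$. If $L\le N^2$, we list all possible scores and check by radix sort that their keys are distinct. By Lemma 1(a), this takes $O(N)$ expected time and $\mathbb EL^2=O(N^2)$. By Lemma 2(b), two keys coincide with probability $O(\mathbb EL^2/N^3)=O(1/N)$.

If $L>N^2$ or two keys coincide, we run the epoch with an ordinary heap on the exact scores. We also switch to that heap if the queue below ever performs $N^2$ operations. Every selected move is therefore exact.

An *entry* consists of a key, an insertion time and a variable. Entries are ordered by key, and among equal keys the later entry is larger. Initially we load one entry for each variable of positive score, using radix sort.

After a flip or a perturbation we first update all scores. The old entries of the flipped variables and their adjacent variables become *dead*. We then insert a new entry for each of these variables whose score is positive. To select a move, we extract maxima until a live entry appears. If none appears, we are at a local optimum.

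Variable $v$ has at most $w(v)$ entries during the epoch, and at most one is live at a time. There are at most $2W$ *operations*, meaning insertions and extractions.

### 4.2 The Queue

The arrangement into blocks and buffers follows Thorup [14]. Let $B$ be the least power of two with $B\ge\log^3N$.

**Blocks.** The main structure is a list of blocks in decreasing order. Each block is a small set of at most $B$ entries, and each block but the first has at least $B/2$. Initial blocks have at most $B/2$ entries. A block that overflows is split in half. An extraction removes the maximum of the first block, and an emptied block is deleted.

**Levels.** Level $i$ has a *buffer*, a *fence* $F_i$, and a period length $p_i=4^iB$. We stop at the first level with $p_i>N^2+N$, so there are $O(\log N)$ levels. Whenever the number of operations so far is a multiple of $p_i$, including zero, level $i$ is *due*. The operations between two such times form a *period* of level $i$.

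We first *flush* all due buffers. A flush discards the dead entries of the buffer, sorts the others, and merges them into the blocks. We then reset all due fences. To reset $F_i$, scan whole blocks from the front until they hold at least $2p_i$ entries, and let $F_i$ be the least of these entries. If there are too few entries, $F_i=-\infty$. The last fence is always $-\infty$.

**Insertion.** An entry $e\ge F_0$ goes directly into its block, found by scanning from the front. Otherwise it goes into the buffer $i$ with $F_{i+1}\le e<F_i$. The finite fences are kept in a small set.

**Lemma 4.** The fences are nonincreasing in $i$, and every extraction returns the maximum of the queue. Throughout a period of level $i$:

(a) the queue holds at most $4p_i$ entries that are $\ge F_i$;

(b) if $F_i$ is finite, the queue is nonempty and every extracted entry is $\ge F_i$.

Apart from the sorting in flushes, the queue takes $O(N+W)$ time.

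**Proof:** Just after $F_i$ is reset, the blocks hold fewer than $3p_i$ entries $\ge F_i$, and at least $2p_i$ if $F_i$ is finite. Entries leave the blocks only by extraction. So if $F_i$ is finite, at least $p_i$ such entries remain throughout the period, which gives (b).

If $F_{i+1}$ is finite when $F_i$ is reset, the blocks hold at least $p_{i+1}=4p_i$ entries $\ge F_{i+1}$. Hence $F_i>F_{i+1}$. Buffer $i$ is flushed before either of its fences changes, so its entries always lie in $[F_{i+1},F_i)$. All buffered entries are thus below $F_0$, and extractions are correct. Just after $F_i$ is reset, all buffered entries belong to higher levels and are below $F_i$. At most $p_i$ insertions follow, which gives (a).

By (a), a direct insertion scans $O(1)$ blocks. A merge or a reset at level $i$ scans $O(p_i/B)$ blocks. Over all levels this is $O(\log N/B)$ per operation, plus $O(N)$ for the initial resets. Each entry is merged at most once. A split costs $O(B)$ and follows at least $B/2$ insertions into the block. □

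**Sorting.** The *class* of level $i$ is the least $n\in\{B,B^2,B^4,\dots\}$ with $n\ge p_i$. Thus $\sqrt n<p_i\le n$.

If $n^8\ge N$, a flush radix sorts its live entries by key. Otherwise it radix sorts them by the *index* $\lfloor n^8\min(g,n)\rfloor$, where $g$ is the score. An entry that shares its index with another entry of the flush is *crowded*. The crowded entries are then sorted by Han's algorithm and put back into the positions they occupied.

With a base of about $n^{1/4}$, radix sort needs $O(1)$ passes in both cases. It costs $O(1)$ per entry and $O(\sqrt{p_i})$ per flush, and $\sum_ip_i^{-1/2}=O(1)$. Let $c_n$ be the number of crowded entries at levels of class $n$. The total time of the queue is

$$O\Big(N+W+\sum_{n:\ n^8<N}c_n\log\log n\Big).\tag{2}$$

### 4.3 Crowded Entries Are Rare

Fix a class $n$ with $n^8<N$. Put

$$m=n^4,\qquad R=\Big\lfloor\frac{\log n}{2\log C_{2k+1}}\Big\rfloor .$$

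Call $v$ *exceptional* if either of the following holds:

- $2^{kd(v)}>n$;
- some $g(v,\sigma)$ is within $1/n$ of some $g(u,\tau)$, where $(u,\tau)\ne(v,\sigma)$ and $u$ is at distance at most $R$ from $v$.

Let $X_n$ be the set of exceptional variables. All other variables, and their entries, are *ordinary*. Ordinary scores are less than $n$. Two distinct ordinary variables are *twins* if they have possible scores within $n^{-8}$ of each other. Since $R\ge1$, twins are not adjacent.

**Lemma 5.**

(a) $\mathbb E|X_n|=O(N/\sqrt n)$.

(b) With probability at least $1-2^{-m}$, every set $S$ with at most $2m$ variables and at most $m/\log N$ components has only $O(m/\log n)$ members with a twin in $S$.

**Proof:** (a) The first condition has probability $O(1/n)$ by Lemma 1(a) and Markov's inequality. For the second, $u$ and $v$ lie in a connected set $S$ of size at most $R+1$. That set offers at most $|S|4^{kd(S)}\le e^{(2k+1)d(S)}$ choices of $(\sigma,u,\tau)$. By Lemmas 1(a) and 2(b), the probability is $O(C_{2k+1}^{R+1}/n)=O(n^{-1/2})$.

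(b) Fix $\Gamma$ and $S$. Suppose that at least $3^{k+1}s$ members have a twin in $S$, and choose one twin $v'$ for each such $v$. Color all variables red, blue or white at random. Retain $v$ if it is red, $v'$ is blue, and the rest of $e_{j(v)}$ is white. Since $v'\notin e_{j(v)}$, this has probability at least $3^{-(k+1)}$. Some coloring therefore retains $s$ variables.

We obtain $s$ conditions $|g(v,\sigma)-g(v',\sigma')|\le n^{-8}$. Table $j(v)$ occurs in the condition for $v$, with nonzero coefficients, and in no other condition. All variables involved have at most $n$ states.

For the fixed $\Gamma$ and $S$, there are at most $4^m(2mn^2)^s$ systems of conditions with these properties. Each system holds with probability at most $(2\phi n^{-8})^s$, as we see by conditioning on all tables except its $s$ private ones. The total is at most $4^m(4\phi n^{-2})^s\le4^mn^{-s}$.

By Lemma 1(b), the expected number of sets $S$ is $2^{O(m)}$. Taking $s$ to be a sufficiently large constant times $m/\log n$ proves the claim. □

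Let $A_n$ be the set of ordinary variables that have an entry sharing its index with another ordinary entry in some flush of class $n$. The next lemma is deterministic. It is the step that uses the order in which steepest descent makes its moves.

**Lemma 6.** If the keys of the possible scores are distinct and the event in Lemma 5(b) holds, then $|A_n|=O(U/\log n)$.

**Proof:** Divide the operations into consecutive *windows* of length $m$, the last possibly shorter. Each period of class $n$ lies in one window. There are at most $2W/m+1=O(U/m)$ windows, so it suffices to show that each contributes $O(m/\log n)$ variables to $A_n$. Fix a window.

*Sources.* For an interval of operations, its *sources* are the variables of the entries that it extracts but does not insert, together with the flipped variables that cause its insertions but are not extracted in it. Its *trace* consists of its sources and the variables of all entries that it inserts or extracts. Every insertion concerns a flipped variable or an adjacent one. By induction over the operations, every component of the trace contains a source.

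*Segments.* A *record* is an extraction that comes before the first perturbation inside the window and is smaller than all earlier extractions in the window. Cut the window before each record and at each perturbation, and call the pieces *segments*.

In a segment that begins with a record, every later extracted entry exceeds the record. Since the record was the maximum of the queue, that entry was inserted in the segment. Such a segment therefore has one source and a connected trace, whose size is at most the length of the segment. Any other segment either contains only insertions or begins with an empty queue. It has at most $\ell$ sources.

*Phases.* Divide the positive scores into $n^2+1$ *cells*: the intervals of width $1/n$ in $[0,n)$, and $[n,\infty)$. A *phase* is a maximal sequence of segments that begin with records in the same cell $I$. Records decrease, so there are at most $n^2+1$ phases. All extractions in a phase lie in or above its cell.

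The *tail* of a phase runs from its first moment at which the queue holds at most $16n$ entries in or above $I$ until the end of the phase. If there is no such moment, the tail is empty. A tail has at most $16n+1$ sources.

Let $S$ be the union of the traces of all tails and of all segments longer than $\sqrt n$. The number of sources involved is at most

$$(n^2+1)(16n+1)+\ell m/\sqrt n\le m/\log N,$$

because $n\ge\log^3N$. So $S$ has at most $m/\log N$ components and at most $2m$ variables. By Lemma 5(b), only $O(m/\log n)$ of its members have a twin in $S$.

Now let $e$ and $e'$ be ordinary entries that share an index in the flush ending a period $P$ of level $i$. Both are live, so their variables $v$ and $v'$ are distinct and are twins. Both were inserted during $P$, and $F_{i+1}\le e<F_i$. In particular $F_i$ is finite. By Lemma 4(b), $P$ contains no perturbation, and every entry extracted in $P$ exceeds $e$. There are four cases.

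1. *$P$ contains no record.* Then $P$ lies in one segment, of length at least $p_i>\sqrt n$. Hence $v,v'\in S$.

2. *$P$ contains a record and does not lie in one phase.* Then $P$ contains the first record of a phase. Each level has at most $n^2+1$ such periods. Over the levels of class $n$, they contain $O(n^3)=O(m/n)$ insertions.

3. *$P$ contains a record and lies in a phase with cell $I$, and $e$ is below $I$.* Every entry in or above $I$ is then $\ge F_{i+1}$. By Lemma 4(a), there are at most $4p_{i+1}\le16n$ such entries when $P$ begins. So $P$ lies in the tail, and $v,v'\in S$.

4. *$P$ contains a record and lies in a phase with cell $I$, and $e$ is not below $I$.* Let $z$ be the record that begins the segment in which $e$ was inserted. Either $z$ is extracted in $P$ or it exceeds a record extracted in $P$. Thus $z>e$, and so $e$ lies in $I$.

   Since $e$ is later than $z$ and smaller, their keys differ. Since $v$ is ordinary, $I$ has width $1/n$ and the variable of $z$ is at distance more than $R$ from $v$. For the same reason, distinct variables $v$ arising in this case from one segment are at distance more than $R$ from each other.

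   The balls of radius $\lfloor R/2\rfloor$ around these variables are therefore disjoint. Each ball contains at least $R/2$ members of the segment's trace, because the trace connects its center to the variable of $z$. Summing over the segments, this case contributes at most $2m/R=O(m/\log n)$ variables.

Cases 1 and 3 contribute only members of $S$ with a twin in $S$. The window therefore contributes $O(m/\log n)$ variables in all. □

### 4.4 The O(1) Average Case Analysis

**Theorem 2.** Consider a sparse landscape with discrete or continuous tables, on the machine described above. From any starting point, which may depend on the instance, exact steepest descent without a Tabu mechanism reaches a local optimum in $O(N)$ expected time, including preprocessing. With $t$ perturbations of fixed length, each followed by exact steepest descent, the expected total time is $O(N+t)$.

**Proof:** There are $O(1+t/N)$ epochs, so it suffices to bound one epoch by $O(N)$. By (1), the score updates meet this bound.

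For discrete tables, keep one bucket for each positive multiple of $1/q$ up to $M$, and a pointer to the highest nonempty bucket, as in [3]. A flip of $u$ changes any score by at most $2d(u)$, so it raises the pointer by at most $2qd(u)$. Since $\sum_u\nu(u)d(u)\le W$, all movements of the pointer cost $O(N+W)$.

For continuous tables, put $\gamma=\kappa/(1+\kappa)$. By Hölder's inequality, every set $A$ of variables satisfies

$$\sum_{v\in A}w(v)\le|A|^\gamma\,U^{1-\gamma}.\tag{3}$$

Let $\mathcal B$ be the event that the ordinary heap is used or that Lemma 5(b) fails for some class. By Section 4.1, Markov's inequality for $L$ and $W$, and $m\ge\log^{12}N$, we have $\Pr[\mathcal B]=O(1/N)$. On $\mathcal B$ the search takes $O((N+W)\log N)$ time after preprocessing. Since $W^{1+\kappa}\le N^\kappa U$, Hölder's inequality gives

$$\mathbb E[W\mathbf 1_{\mathcal B}]\le(N^\kappa\,\mathbb EU)^{1-\gamma}\Pr[\mathcal B]^\gamma=O(N^{1-\gamma}).$$

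Thus $\mathcal B$ contributes $o(N)$ to the expected search time.

Outside $\mathcal B$ we use (2). A crowded entry is exceptional, or belongs to a variable in $A_n$, or is the only ordinary entry with its index in its flush. In the last case we charge it to an exceptional entry with that index. Hence

$$c_n\le\sum_{v\in A_n}w(v)+2\sum_{v\in X_n}w(v).$$

By Lemma 6 and (3), the first sum is $O(U(\log n)^{-\gamma})$. By (3), Hölder's inequality and Lemma 5(a), the second has expectation at most

$$(\mathbb E|X_n|)^\gamma(\mathbb EU)^{1-\gamma}=O(Nn^{-\gamma/2}).$$

The value of $\log n$ doubles from one class to the next, so $\sum_n(\log n)^{-\gamma}\log\log n=O(1)$. The expectation of (2) outside $\mathcal B$ is therefore $O(N)$. □

Each perturbation makes $\ell$ flips. Theorem 2 thus gives $O(1)$ expected time per move for iterated local search of any length, after an $O(N)$ start-up cost. For one descent from a random start, even the start-up cost is absorbed.

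**Corollary 2:** Start from a uniformly random string on a random NK-Landscape with fixed $K$, or on a random MAX-kSAT formula with fixed $k$ and $\Theta(N)$ clauses. Then the expected number of moves and the expected total time are both $\Theta(N)$.

**Proof:** Let $J$ be the number of variables with positive score at the start. On an NK-Landscape, $\mathbb EJ=N/2$ by symmetry. In a random formula, a variable has constant probability of occurring in exactly one clause, with that clause unsatisfied. So $\mathbb EJ=\Omega(N)$ in both cases.

Each of these variables must be equal or adjacent to a flipped variable. If there are $T$ moves, then $J\le k\,(T\sum_vd(v)^2)^{1/2}$. The Cauchy–Schwarz inequality and Lemma 1(a) give $\mathbb ET=\Omega((\mathbb EJ)^2/N)=\Omega(N)$. Theorem 2 gives the upper bounds. □

### 4.5 Searching with the Neighborhood Average

Whitley and Chen also search with the surrogate $Avg(N(x))=\frac1N\sum_vf(x\oplus v)$, under the same two modifications.

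**Corollary 3:** For sparse landscapes with continuous tables, Theorems 1 and 2 also hold with $Avg(N(x))$ in place of $f$.

**Proof:** The surrogate is the sum of the subfunctions $\frac1N\sum_vf_j(x\oplus v)$, which depend on the same sets $e_j$. Each new table is a linear image of the old one and has values in $[0,1]$. The linear map multiplies a Walsh coefficient of order $s\le k$ by $1-2s/N$, which is at least $1/2$ when $N\ge4k$. The new tables are therefore independent, with densities at most $2^{2^k}\phi$. □

## 5. CONCLUSIONS AND DISCUSSION

On sparse landscapes with discrete or continuous tables, neither the Tabu mechanism nor the approximation of the best move is needed for constant average time per move. This proves, for these models, the behavior observed in [15]. It also covers the iterated local search proposed there as future work, provided that the search always continues from the new local optimum.

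The guarantee differs in kind from that of [15]. Their theorem concerns a modified search on every instance with $O(N)$ subfunctions, while ours concerns the exact search on average over instances. Some assumption on the tables is necessary for a linear bound on the whole descent: with arbitrary weights, every improving path from a given start to a local optimum can be exponentially long, even for Max-Cut of degree four [7]. Some operation beyond comparing scores is also necessary. When $K=0$, steepest descent flips the improving bits in sorted order, which takes $\Omega(N\log N)$ comparisons on average.

The constants in our proofs are very large, and we make no claim that the queue is faster than a heap at practical sizes. We have not treated instances with heavy tailed variable occurrences, such as industrial MAX-kSAT problems, or searches that accept equal moves. Extending the exact bound to these settings, and to the larger neighborhoods of [1], remains open.
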